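# Optimal last-iterate bounds for a relaxed inertial proximal algorithm, with or without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a maximally monotone operator on a Hilbert space, and let $v$ be the element of least norm in the closure of its range. We study the relaxed inertial proximal algorithm under the conditions of Attouch and Cabot on the extrapolation and relaxation coefficients, with relaxation bounded away from $2$. The proximal steps are assumed to be nondecreasing up to a constant factor, which allows arbitrary oscillations between two positive bounds. Without supposing that $A$ has a zero, or that $v$ lies in its range, we prove a nonasymptotic bound on the distance between $v$ and the residual at the last iterate. Its order is optimal for each admissible choice of the parameters. Under an additional divergence condition on the coefficients, we obtain the asymptotic velocity of the iterates and, when a zero exists, weak convergence with a little-$o$ rate for the residual. An example shows that the assumption on the steps cannot be omitted from the bound.

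**Keywords** Maximally monotone operators · Inertial proximal method · Relaxation · Last-iterate rate · Inconsistent inclusions

**Mathematics Subject Classification** 47H05 · 47J25 · 65K05 · 90C25

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone. For $\mu>0$, we write $J_{\mu A}=(I+\mu A)^{-1}$ and $A_\mu=(I-J_{\mu A})/\mu$. The set $\overline{\operatorname{ran}A}$ is convex, and $v$ denotes its element of least norm. Thus $v=0$ whenever $\operatorname{zer}A\ne\emptyset$. Our subject is the Relaxed Inertial Proximal Algorithm, started from $x_0,x_1\in\mathcal H$:

$$
\text{(RIPA)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1})\\
x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k).
\end{cases}
$$

We call $A_{\mu_k}(y_k)$ the *residual*. The parameters satisfy $\alpha_k\in[0,1]$, $\rho_k>0$, $\mu_k>0$ and the following conditions, whose names are taken from Attouch–Cabot [3]. First,

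$$
t_i:=1+\sum_{l=i}^{+\infty}\prod_{j=i}^l\alpha_j<+\infty\quad\text{for all }i\ge1. \tag{$K_0$}
$$

Next, with $\sigma_k=\frac{2-\rho_k}{\rho_k}(1-\alpha_k)$, there is $\varepsilon\in\,]0,1[$ such that

$$
(1-\varepsilon)\sigma_{k-1}\ge\alpha_kt_{k+1}\big(1+\alpha_k+[\sigma_k-\sigma_{k-1}]_+\big)\quad\text{for all }k\ge2. \tag{$K_1$}
$$

Finally,

$$
\bar\rho:=\sup_k\rho_k<2. \tag{$K_2$}
$$

We denote this whole set of assumptions by $(H)$. In [3], the last two conditions are only imposed for large $k$. For asymptotic statements this makes no difference, since one may discard finitely many iterations.

### 1.1 Known results

The main theorem of [3, Theorem 2.6] extends the work of Alvarez–Attouch [1]. It gives weak convergence of $(x_k)$ to a zero of $A$ under $(H)$, provided that $\operatorname{zer}A\neq\emptyset$, $\liminf\mu_k>0$ and

$$
\liminf_{k\to+\infty}\rho_k>0. \tag{$K_3$}
$$

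In order to allow $\alpha_k\to1$, as in Attouch–Peypouquet [4], Theorem 2.14 of [3] replaces $(K_3)$ by the weaker condition

$$
\sum_{k=1}^{+\infty}\rho_kt_{k+1}=+\infty, \tag{$K_5$}
$$

together with three regularity conditions on the parameters, called $(K_4)$. We address two questions left aside by these theorems.

The first is the rate of convergence, which is listed as open in [3, Sect. 5]. For the classical proximal algorithm the norm of the residual is nonincreasing. This leads to the Brézis–Lions bound [9], of order $(\sum_{i\le k}\mu_i^2)^{-1/2}$. The same monotonicity gives little-$o$ rates for relaxed iterations with a constant step [11]. With inertia, or with relaxation and variable steps, this argument is no longer available. The closest results that we know are those of Alves–Marcavillaca [2, Theorem 2.7] and Maulén–Fierro–Peypouquet [13, Theorem 4]. They bound the *smallest* of the first $k$ residuals by $\mathcal O(k^{-1/2})$, when $(\alpha_k)$ is nondecreasing and bounded away from $1$ and a solution exists. Faster rates are known for schemes with an additional correction term, such as [12], which are not of the form (RIPA).

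The second question is what happens when $\operatorname{zer}A=\emptyset$. For the iterates of one nonexpansive or averaged map, the classical answers are due to Pazy [16] and Baillon–Bruck–Reich [5]. Park–Ryu [15] give rates for the Krasnoselskii–Mann and Halpern iterations. Inertial methods for convex functions without minimizers are studied in [6] and [18].

### 1.2 The comparison method

We do not try to prove that the residual of (RIPA) decreases. Instead, we group the iterations into blocks and associate with each block one step of the $\theta$-method for $\dot z+Az\ni0$. The value of $\theta$ is chosen so that this step reproduces the numerical dissipation of the block. Conditions $(K_1)$ and $(K_2)$ force $\theta>1/2$, and then the residual of the $\theta$-method does decrease. The main point is that the comparison error stays bounded, however many blocks there are.

Comparing two discretizations of a monotone evolution is a classical technique, see the survey [17]. Matching their dissipation is in the spirit of modified equations [19].

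### 1.3 Main results

Our assumption on the steps is that, for some $\gamma\in\,]0,1]$,

$$
\mu_k\ge\gamma\mu_i\quad\text{whenever }i\le k. \tag{$K_\mu$}
$$

It holds for every nondecreasing sequence, and for every sequence lying between two positive constants. Set

$$
\Theta_k=\mu_k^2+\sum_{i=1}^k\rho_it_{i+1}\mu_i^2,\qquad d(\zeta)=\|x_1-\zeta\|+(t_1-1)\|x_1-x_0\|. \tag{1}
$$

The next statement summarizes Theorems 2.8, 2.10 and 4.1.

**Theorem 1.1** *Assume $(H)$ and $(K_\mu)$. There are constants $C,c>0$, depending only on $\varepsilon,\bar\rho,\gamma$, with the following properties.*

(i) *For every $(\zeta,q)\in\operatorname{gph}A$ and every $k\ge1$,*

$$
\|A_{\mu_k}(y_k)-v\|^2\le C\left(\|q\|^2-\|v\|^2+\frac{d(\zeta)^2}{\Theta_k}\right). \tag{2}
$$

(ii) *If $\Theta_k\to+\infty$, then $A_{\mu_k}(y_k)\to v$ strongly.*

(iii) *If $\operatorname{zer}A\ne\emptyset$ and $(K_5)$ holds, then $(x_k)$ converges weakly to a zero of $A$, and $\|A_{\mu_k}(y_k)\|+\|A_{\mu_k}(x_k)\|=o(\Theta_k^{-1/2})$.*

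(iv) *For each $k$ there is a skew-symmetric linear operator on $\mathbb R^2$ such that $\|A_{\mu_k}(y_k)\|\ge c\,\Theta_k^{-1/2}$ when $x_0=x_1$ is a unit vector.*

So the worst-case order of the residual is determined for each individual parameter sequence satisfying $(H)$ and $(K_\mu)$. Conditions $(K_3)$ and $(K_4)$ are not needed. For the weak convergence alone, we only need $\liminf\mu_k>0$ in place of $(K_\mu)$. Hence the weak convergence assertions of [3, Theorems 2.6(v) and 2.14(ii)] are contained in our results.

### 1.4 Outline

Section 2 develops the comparison method and proves the convergence theorems. Section 3 computes the rates for standard parameters. Section 4 contains the lower bounds and an example in which $(K_\mu)$ fails. The classical facts that we use are gathered in the appendix.

## 2 Convergence results

Assumption $(H)$ is in force throughout. The letter $C$ denotes constants that may change from line to line. They depend only on $\varepsilon$ and $\bar\rho$, and also on $\gamma$ when $(K_\mu)$ is assumed.

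### 2.1 An integrated form of (RIPA)

Put $a_k=A_{\mu_k}(y_k)$ and $z_k=J_{\mu_kA}(y_k)=y_k-\mu_ka_k$, so that $(z_k,a_k)\in\operatorname{gph}A$. Define

$$
s_k=\rho_kt_{k+1},\quad h_k=s_k\mu_k,\quad\beta_k=1-\frac1{t_{k+1}},\quad p_k=(t_k-1)(x_k-x_{k-1}),\quad u_k=x_k+p_k.
$$

The sequence $(u_k)$ is the usual auxiliary sequence of accelerated methods, see [7]. Since $t_k=1+\alpha_kt_{k+1}$, the algorithm reads

$$
t_{k+1}(x_{k+1}-x_k)=p_k-h_ka_k. \tag{3}
$$

Consequently,

$$
u_{k+1}=u_k-h_ka_k,\qquad p_{k+1}=\beta_k(p_k-h_ka_k),\qquad y_k=u_k-\beta_kp_k. \tag{4}
$$

Write $\pi_{i,k}=\prod_{j=i}^k\beta_j$, an empty product being $1$, and $s[i,k]=\sum_{j=i}^ks_j$. For a real or vector sequence $f$, set

$$
(Wf)_k=\mu_kf_k+\sum_{i<k}(1-\pi_{i,k})h_if_i.
$$

The coefficients of $W$ are nonnegative. Let $\mathbf 1_m$ be the indicator of $\{k:k\ge m\}$. Iterating (4), we get

$$
z_k=u_m-\pi_{m,k}p_m-\big(W(\mathbf 1_ma)\big)_k\qquad(k\ge m). \tag{5}
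$$

We also need the scalar quantities

$$
\tau_k=\sum_{i<k}h_i,\qquad P_k=\sum_{i<k}\pi_{i,k-1}h_i,\qquad T_k=(W\mathbf 1_1)_k=\tau_k-\beta_kP_k+\mu_k>0.
$$

For a constant operator $A\equiv v$ and $x_0=x_1$, one has $z_k=x_1-T_kv$. So $T_k$ should be viewed as the time attached to $z_k$. Splitting the sum that defines it gives

$$
T_k=\tau_m-\pi_{m,k}P_m+(W\mathbf 1_m)_k\qquad(k\ge m). \tag{6}
$$

The centered variables $g_k=\mu_k(a_k-v)$, $\hat u_k=u_k+\tau_kv$ and $\hat p_k=p_k+P_kv$ satisfy

$$
\hat u_{k+1}=\hat u_k-s_kg_k,\qquad\hat p_{k+1}=\beta_k(\hat p_k-s_kg_k),\qquad z_k+T_kv=\hat u_k-\beta_k\hat p_k-g_k. \tag{7}
$$

Finally, since $v$ is the projection of $0$ onto $\overline{\operatorname{ran}A}$,

$$
\|a-v\|^2\le\|a\|^2-\|v\|^2\quad\text{for all }a\in\operatorname{ran}A. \tag{8}
$$

### 2.2 The quadratic form $Q_N$

For a real or vector sequence $\phi$, define

$$
Q_N(\phi)=\sum_{k\le N}s_k(2-s_k)\|\phi_k\|^2-2\sum_{i<k\le N}\pi_{i,k}s_is_k\langle\phi_i,\phi_k\rangle.
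$$

With $\mu f=(\mu_kf_k)$, expanding the square shows that

$$
2\sum_{k\le N}h_k\langle f_k,(Wf)_k\rangle=\Big\|\sum_{k\le N}h_kf_k\Big\|^2+Q_N(\mu f). \tag{9}
$$

The next lemma recasts the computation in the proof of [3, Theorem 2.6]. It is the only place where $(K_1)$ and $(K_2)$ are used.

**Lemma 2.1** *With $c_0=\min\{1,\varepsilon(2-\bar\rho)\}$, we have for all $N$ and $\phi$*

$$
Q_N(\phi)\ge c_0\sum_{k\le N}s_k\|\phi_k\|^2. \tag{10}
$$

*Proof* Let $w_1=0$, $w_{k+1}=\alpha_kw_k-\rho_k\phi_k$ and $\tilde p_k=(t_k-1)w_k$. As in (3) and (4), we have $t_{k+1}w_{k+1}=\tilde p_k-s_k\phi_k$ and $\beta_k\tilde p_k=-\sum_{i<k}\pi_{i,k}s_i\phi_i$. Take the squared norm in the first identity and multiply by $\beta_k$. Using

$$
\beta_ks_k^2=s_k^2-s_k\rho_k,\qquad\beta_k(t_k-1)^2=t_k(t_k-1)-\alpha_k(1+\alpha_k)t_{k+1},
$$

and summing over $k\le N$, we find $Q_N(\phi)=U-V$, where

$$
U=\sum_{k\le N}s_k(2-\rho_k)\|\phi_k\|^2,\qquad V=t_{N+1}(t_{N+1}-1)\|w_{N+1}\|^2+\sum_{k=2}^N\alpha_k(1+\alpha_k)t_{k+1}\|w_k\|^2.
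$$

Now $\rho_k^2\|\phi_k\|^2=\|w_{k+1}-\alpha_kw_k\|^2\ge(1-\alpha_k)(\|w_{k+1}\|^2-\alpha_k\|w_k\|^2)$. Therefore

$$
U\ge t_{N+1}\sigma_N\|w_{N+1}\|^2+\sum_{k=2}^N\big(\sigma_{k-1}-\alpha_kt_{k+1}(\sigma_k-\sigma_{k-1})\big)\|w_k\|^2.
$$

By $(K_1)$, the coefficient of $\|w_k\|^2$ in this sum, multiplied by $1-\varepsilon$, is at least $\alpha_k(1+\alpha_k)t_{k+1}$. Also $(1-\varepsilon)\sigma_N\ge\alpha_{N+1}t_{N+2}=t_{N+1}-1$. Hence $V\le(1-\varepsilon)U$ and $Q_N(\phi)\ge\varepsilon U$. □

**Lemma 2.2** *We have $s_k\le2$ and, for $i\le k$,*

$$
\pi_{i,k}\le\frac2{s[i,k]},\qquad\pi_{i,k}\le2e^{-s[i,k]/9},\qquad\sum_{j\le k}s_j\pi_{j,k}\le18,\qquad\sum_{j\ge i}s_j\pi_{i,j}\le18. \tag{11}
$$

*In particular, $P_k\le18\max_{i\le k}\mu_i$.*

*Proof* Applying (10) to the indicator of $\{k\}$ gives $s_k\le2$. Applying it to the indicator of $\{i,\dots,k\}$ gives $0\le2s[i,k]-\pi_{i,k}s[i,k]^2$, which is the first bound.

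Cut $\{i,\dots,k\}$ into consecutive groups whose $s$-sums lie in $[4,6]$, and a remainder of $s$-sum less than $4$. There are at least $s[i,k]/6-1$ groups, and each contributes a factor at most $1/2$ to $\pi_{i,k}$. This gives the second bound. The last two follow by comparison with $\int_0^\infty2e^{-x/9}dx$. □

For a real or vector sequence $r$, set

$$
\|r\|_s^2=\sup_k\|r_k\|^2+\sum_ks_k\|r_k\|^2,\qquad\operatorname{var}(r)=\|r_1\|+\sum_k\|r_{k+1}-r_k\|.
$$

By (11), the sequence $\mathbf 1_m\pi_{m,\cdot}$ has $\|\cdot\|_s$-norm at most $\sqrt{19}$.

**Lemma 2.3** *Let $f,r,r'$ be sequences in $\mathcal H$ and let $e$ be a real sequence. Suppose that $\|r\|_s+\operatorname{var}(r')+\|e\|_s\le B$ and*

$$
\langle f_k,(Wf)_k\rangle\le\langle f_k,r_k+r_k'\rangle+e_k^2/\mu_k\quad\text{for all }k\ge1.
$$

*Then, with $F_k=\sum_{i\le k}h_if_i$,*

$$
\|\mu f\|_s+\sup_k\|F_k\|+\sup_k\|(Wf)_k\|\le CB.
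$$

*Proof* Put $\phi=\mu f$, $Y_N^2=\sum_{k\le N}s_k\|\phi_k\|^2$ and $Z_N=\max_{k\le N}\|F_k\|$. Multiply the hypothesis by $2h_k$ and sum up to an index $n\le N$. On the left we use (9) and (10). On the right we use the Cauchy–Schwarz inequality for $r$ and summation by parts for $r'$. This gives

$$
\|F_n\|^2+c_0Y_n^2\le2BY_N+4BZ_N+2B^2.
$$

Hence $Y_N+Z_N\le CB$ for all $N$. By (11) and the Cauchy–Schwarz inequality,

$$
\|(Wf)_k-\phi_k\|=\Big\|F_{k-1}-\sum_{i<k}\pi_{i,k}s_i\phi_i\Big\|\le CB.
$$

The hypothesis at the index $k$, multiplied by $\mu_k$, now gives $\|\phi_k\|^2\le CB\|\phi_k\|+B^2$. Thus $\|\phi_k\|\le CB$, and the bound on $(Wf)_k$ follows. □

For example, let $\zeta\in\operatorname{zer}A$, so that $v=0$ and $g=\mu a$. By (5) and $\langle a_k,z_k-\zeta\rangle\ge0$, the lemma applies with $f=a$, $r_k=-\pi_{1,k}p_1$, $r'_k=u_1-\zeta$ and $e=0$. Since $\|p_k\|\le\|p_1\|+18\sup_i\|g_i\|$, we obtain, for arbitrary steps,

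$$
\|g\|_s+\sup_k\big(\|u_k-\zeta\|+\|z_k-\zeta\|+\|p_k\|\big)\le C\,d(\zeta). \tag{12}
$$

### 2.3 The blocks $I_j$ and the weights $\theta_j^*$

In this subsection we assume $(K_5)$, that is, $\sum s_k=+\infty$. Given $R\ge4$, set $k_{-1}=k_0=1$. For $j\ge0$, let $k_{j+1}$ be the least integer such that $s[k_j,k_{j+1}-1]\ge R$. Define

$$
I_j=\{k_j,\dots,k_{j+1}-1\},\qquad S_j=\tau_{k_j},\qquad L_j=S_{j+1}-S_j.
$$

For $j\geq0$, the $s$-sum of $I_j$ lies in $[R,R+2]$, and $\prod_{k\in I_j}\beta_k\le1/2$ by (11). With $G_j=\sum_{k\in I_j}s_k\|g_k\|$, relation (7) gives

$$
\|\hat p_k\|\le\|\hat p_{k_j}\|+G_j\quad(k\in I_j),\qquad\|\hat p_{k_{j+1}}\|\le\tfrac12\|\hat p_{k_j}\|+G_j. \tag{13}
$$

Since $G_j^2\le(R+2)\sum_{k\in I_j}s_k\|g_k\|^2$, squaring and summing yields

$$
\sum_{j=0}^l\|\hat p_{k_j}\|^2\le2\|p_1\|^2+4(R+2)\sum_{k<k_l}s_k\|g_k\|^2. \tag{14}
$$

For the rest of the subsection, assume also $(K_\mu)$ and $R\ge36/\gamma$. The times $T_k$ need not increase with $k$, but they are ordered at the scale of the blocks.

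**Lemma 2.4** *If $k\in I_j$, then $S_{j-1}\le T_k<S_{j+2}$.*

*Proof* We have $T_k\le\tau_k+\mu_k<S_{j+1}+\mu_k$ and $L_{j+1}\ge R\gamma\mu_k\ge\mu_k$, which gives the upper bound. The lower bound is clear for $j\le1$. For $j\ge2$, apply (6) with $m=k_{j-1}$. Since $\pi_{m,k}P_m\le(2/R)(18\mu_k/\gamma)\le\mu_k\le(W\mathbf 1_m)_k$, we get $T_k\ge\tau_m=S_{j-1}$. □

For $j\geq0$, let $\chi_j(T)=\min\{1,(S_{j+1}-T)_+/L_j\}$. Lemma 2.4 shows that

$$
\chi_j(T_i)=1\ \text{ if }i<k_{j-1},\qquad\chi_j(T_i)=0\ \text{ if }i\ge k_{j+2}. \tag{15}
$$

We define $\theta_j^*$ by

$$
\theta_j^*L_j=S_{j+1}-\sum_{i\ge1}h_i\chi_j(T_i).
$$

Put $\lambda_k=\max_{i\le k}\mu_i$, so that $\gamma\lambda_k\le\mu_k\le\lambda_k$, and put $\Lambda_j=\lambda_{k_{j+2}}$ for $j\ge-3$. We call $j\ge0$ *regular* if $\Lambda_j\le2\Lambda_{j-3}$. For the other indices $\Lambda_j\le2(\Lambda_j-\Lambda_{j-3})$, and therefore

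$$
\sum_{j\text{ not regular}}\Lambda_j\le6\sup_k\mu_k. \tag{16}
$$

**Lemma 2.5** *There are $R\ge36/\gamma$ and $c_1\in\,]0,1/2]$, depending only on $c_0$ and $\gamma$, such that $\frac12+c_1\le\theta_j^*\le1$ for every regular $j$.*

*Proof* Write $\Lambda=\Lambda_j$ and $L=L_j$. In this proof the constants in $\mathcal O(\cdot)$ are absolute. Since $\int_0^\infty\chi_j=S_{j+1}-L/2$, we have

$$
\big(\theta_j^*-\tfrac12\big)L=\sum_{k<k_{j+2}}E_k,\qquad E_k:=\int_{\tau_k}^{\tau_{k+1}}\big(\chi_j(t)-\chi_j(T_k)\big)\,dt.
$$

Define

$$
\bar E_k=\frac1L\int_{\tau_k}^{\tau_{k+1}}(T_k-t)\,dt=\frac{h_k}{L}\Big(T_k-\tau_k-\frac{h_k}2\Big)\quad\text{if }k\in I_j,
$$

and $\bar E_k=0$ otherwise. For $k<k_{j+2}$ we have $h_k\le2\Lambda$ and $|T_k-\tau_k|\le18\Lambda$. Hence $|E_k|$ and $|\bar E_k|$ are at most $20\Lambda h_k/L$.

Suppose that $\tau_k$ is at distance greater than $18\Lambda$ from both $S_j$ and $S_{j+1}$. Then $\chi_j$ is affine on an interval containing $T_k$ and $[\tau_k,\tau_{k+1}]$, so $E_k=\bar E_k$. The sum of $h_k$ over the remaining indices $k<k_{j+2}$ is at most $76\Lambda$. It follows that

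$$
(2\theta_j^*-1)L^2=\sum_{k\in I_j}h_k(2T_k-2\tau_k-h_k)+\mathcal O(\Lambda^2).
$$

Let $\phi_k=\mu_k$ on $I_j$ and $\phi_k=0$ elsewhere. Since $T_k-\tau_k=\mu_k-\sum_{i<k}\pi_{i,k}h_i$, the last sum equals

$$
Q_{k_{j+1}}(\phi)-2P_{k_j}\sum_{k\in I_j}\pi_{k_j,k}h_k=Q_{k_{j+1}}(\phi)+\mathcal O(\Lambda^2),
$$

where we used (11).

As $j$ is regular, $\gamma\Lambda/2\le\mu_k\le\Lambda$ on $I_j$. By (10) and the nonnegativity of $\phi$, this gives $c_0\gamma\Lambda L/2\le Q_{k_{j+1}}(\phi)\le2\Lambda L$. So, with $x=\Lambda/L$ and an absolute constant $C_0$,

$$
x\Big(\frac{c_0\gamma}2-C_0x\Big)\le2\theta_j^*-1\le x(2+C_0x),\qquad\frac1{R+2}\le x\le\frac2{\gamma R}.
$$

For $R$ large enough, we obtain $\frac{c_0\gamma}{4(R+2)}\le2\theta_j^*-1\le1$. □

From now on, $R$ has this value whenever $(K_\mu)$ is assumed.

### 2.4 The comparison curve

The constant in the following estimate does not grow with the number of iterations. This is what makes a last-iterate bound possible.

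**Proposition 2.6** *Assume $(K_5)$, $(K_\mu)$ and $\lambda:=\sup_k\mu_k<+\infty$. Let either $(n,m)=(0,1)$, or $n\ge1$ and $m=k_{n+1}$. Given $(\zeta,q)\in\operatorname{gph}A$, set*

$$
\delta=(\|q\|^2-\|v\|^2)^{1/2},\qquad\eta=\|\hat u_m-S_nv-\zeta\|+\|\hat p_m\|.
$$

*Then there are vectors $b_k$, $k\ge m$, with $\|b_k-v\|\le\delta$, such that $f=\mathbf 1_m(a-b)$ satisfies*

$$
\|\mu f\|_s+\sup_k\|(Wf)_k\|\le C(\eta+\lambda\delta).
$$

*Proof* *Step 1: construction.* Call $j\ge n$ *good* if $j$ is regular and $j\ge n+2$. Set $\theta_j=\theta_j^*$ for good $j$, and $\theta_j=1$ otherwise. Start from $(\zeta_n,q_n)=(\zeta,q)$. By Minty's theorem, we can define $(\zeta_{j+1},q_{j+1})\in\operatorname{gph}A$ through

$$
\zeta_{j+1}=\zeta_j-L_j\big((1-\theta_j)q_j+\theta_jq_{j+1}\big).
$$

Put $\Delta_j=q_{j+1}-q_j$ and $D_j=\|q_j\|^2-\|q_{j+1}\|^2$. Monotonicity gives

$$
0\le\langle\Delta_j,\zeta_{j+1}-\zeta_j\rangle=L_j\Big(\tfrac12D_j-\big(\theta_j-\tfrac12\big)\|\Delta_j\|^2\Big). \tag{17}
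$$

From Lemma 2.5 and (8), we deduce

$$
2c_1\|\Delta_j\|^2\le D_j,\qquad\sum_{j\ge n}D_j\le\delta^2,\qquad\|q_j-v\|\le\delta. \tag{18}
$$

For $T\ge S_n$, let $(\zeta(T),q(T))$ be the piecewise affine curve that takes the value $(\zeta_j,q_j)$ at $S_j$. Lemma 2.4 gives $T_k\ge S_n$ for $k\ge m$. So we may set $b_k=q(T_k)$, and then $\|b_k-v\|\le\delta$.

*Step 2: approximate monotonicity.* Let $k\ge m$, and write $T_k=(1-x)S_j+xS_{j+1}$ with $x\in[0,1[$. As in the transportation formula of [10],

$$
\begin{aligned}
\langle f_k,z_k-\zeta(T_k)\rangle={}&(1-x)\langle a_k-q_j,z_k-\zeta_j\rangle+x\langle a_k-q_{j+1},z_k-\zeta_{j+1}\rangle\\
&-x(1-x)\langle\Delta_j,\zeta_{j+1}-\zeta_j\rangle.
\end{aligned}
$$

The first two terms are nonnegative. Thus (17) yields

$$
\langle f_k,z_k-\zeta(T_k)\rangle\ge-e_k^2/\mu_k,\qquad e_k^2:=\mu_kL_jD_j/8\le C\lambda^2D_j. \tag{19}
$$

By Lemma 2.4, a given $j$ can occur only for $k\in I_{j-1}\cup I_j\cup I_{j+1}$. Setting $e_k=0$ for $k<m$, we obtain $\|e\|_s\le C\lambda\delta$ from (18).

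*Step 3: the defect.* Let $\psi_j=1-\chi_j$ and $\Psi_j(T)=\theta_jL_j\psi_j(T)+(T-S_{j+1})_+$. Comparing the values at $S_n$ and the slopes on each interval, we see that

$$
q(T)=q+\sum_{j\ge n}\psi_j(T)\Delta_j,\qquad\zeta(T)=\zeta-(T-S_n)q-\sum_{j\ge n}\Psi_j(T)\Delta_j.
$$

For each $T$ these sums are finite. Define the sequence $\psi^j$ by $\psi^j_i=\psi_j(T_i)$ for $i\ge m$, and $\psi_i^j=0$ for $i<m$. Then (5) and (6) give, for $k\ge m$,

$$
z_k-\zeta(T_k)+(Wf)_k=\big[u_m+(\tau_m-S_n)q-\zeta\big]-\pi_{m,k}\big[p_m+P_mq\big]-\sum_{j\ge n}c_{j,k}\Delta_j, \tag{20}
$$

where $c_{j,k}=(W\psi^j)_k-\Psi_j(T_k)$. Since $\tau_m-S_n$ and $P_m$ lie in $[0,C\lambda]$, both brackets have norm at most $\eta+C\lambda\delta$.

By (15), $\psi_i^j=0$ for $i<k_{j-1}$ and $\psi_i^j=1$ for $i\ge k_{j+2}$. Set

$$
\kappa_j=S_{j+1}-\theta_jL_j-\sum_{i\ge1}h_i(1-\psi_i^j).
$$

We claim that

$$
\big|c_{j,k}-\kappa_j\mathbf 1_{k_{j+2}}(k)\big|\le C\lambda\,2^{-|l-j|}\qquad(k\in I_l,\ k\ge m). \tag{21}
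$$

There are three cases.

- If $l\le j-2$, then $(W\psi^j)_k=\Psi_j(T_k)=0$.
- If $|l-j|\le1$, then $0\le(W\psi^j)_k\le\mu_k+S_{j+2}-S_{j-1}$ and $0\le\Psi_j(T_k)\le S_{j+3}-S_j$. Both upper bounds are at most $C\lambda$.
- If $l\ge j+2$, then $\Psi_j(T_k)=\theta_jL_j+T_k-S_{j+1}$ and $(W\psi^j)_k=T_k-\sum_{i<k_{j+2}}(1-\pi_{i,k})h_i(1-\psi_i^j)$. Hence
$$
0\le c_{j,k}-\kappa_j=\sum_{i<k_{j+2}}\pi_{i,k}h_i(1-\psi_i^j)\le\pi_{k_{j+2},k}P_{k_{j+2}}\le18\lambda\,2^{-(l-j-2)}.
$$

This proves (21).

If $j$ is good, then $m\le k_{j-1}$, so $1-\psi_i^j=\chi_j(T_i)$ for every $i$. The definition of $\theta_j^*$ then gives $\kappa_j=0$. For any other $j$, the sum in the definition of $\kappa_j$ lies in $[S_{j-1},S_{j+2}]$, so $|\kappa_j|\le C\Lambda_j$. By (16), it follows that $\sum_{j\ge n}|\kappa_j|\le C\lambda$.

*Step 4: conclusion.* For $k\ge m$, write the right-hand side of (20) as $r_k+r_k'$, where

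$$
r_k'=\big[u_m+(\tau_m-S_n)q-\zeta\big]-\sum_{j\ge n}\kappa_j\mathbf 1_{k_{j+2}}(k)\Delta_j.
$$

For $k<m$, set $r_k=r'_k=0$. Since $\|\Delta_j\|\le2\delta$, we have $\operatorname{var}(r')\le\eta+C\lambda\delta$. By (21) and the Cauchy–Schwarz inequality, for $k\in I_l$ with $k\ge m$,

$$
\|r_k\|^2\le C\pi_{m,k}^2(\eta+\lambda\delta)^2+C\lambda^2\sum_{j\ge n}2^{-|l-j|}\|\Delta_j\|^2.
$$

Each block has $s$-sum at most $R+2$, so (11) and (18) give $\|r\|_s\le C(\eta+\lambda\delta)$. In view of (19) and (20), Lemma 2.3 applies and gives the result. □

### 2.5 Estimate of the last iterate

In this subsection we assume $(K_\mu)$. To estimate $a_N$ for a fixed $N$, we use the following *truncation*. For $k>N$, replace $(\beta_k,s_k,\mu_k)$ by $(0,1,\lambda_N)$ and continue the recursion (4), with $a_k=A_{\mu_k}(y_k)$.

This changes neither $a_1,\dots,a_N$ nor the indices $k_j\le N$. It preserves $(K_\mu)$. It also preserves (10), because $c_0\le1$ and $\pi_{i,k}=0$ for $k>N$, $i\le k$. Lemmas 2.2–2.5 and Proposition 2.6 use $(H)$ only through (4), (10) and $\beta_k\in[0,1]$. They therefore apply to the truncated system, for which $\sum s_k=+\infty$ and $\lambda=\lambda_N\le\mu_N/\gamma$.

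We first show that any three consecutive blocks control all later residuals. Set

$$
\xi_k=\mu_k^2(\|a_k\|^2-\|v\|^2),\qquad\mathcal E_j=\|\hat p_{k_j}\|^2+\sum_{k_j\le k<k_{j+3}}s_k\xi_k.
$$

By (8), $\|g_k\|^2\le\xi_k$.

**Lemma 2.7** *If $j\ge0$ and $N\ge k_{j+3}$, then $\lambda_{k_j}^2\|a_N-v\|^2\le C\mathcal E_j$.*

*Proof* Truncate at $N$. Since $R\ge1$, there is $i\in I_j$ with $\xi_i\le\mathcal E_j$. Take $n=j+2$ and $m=k_{j+3}$. By Lemma 2.4, the number $\nu=S_n-T_i$ lies in $]0,C\lambda]$.

Let $\zeta=J_{\nu A}(z_i)$ and $q=A_\nu(z_i)$. Monotonicity gives $\langle a_i-q,\nu q\rangle\ge0$, so $\|q\|\le\|a_i\|$. With the notation of Proposition 2.6,

$$
\delta\le\frac{\sqrt{\mathcal E_j}}{\mu_i}\le\frac{\sqrt{\mathcal E_j}}{\gamma\lambda_{k_j}}.
$$

Moreover, (7) gives

$$
\hat u_m-S_nv-\zeta=-\sum_{i\le k<m}s_kg_k+\beta_i\hat p_i+g_i+\nu(q-v).
$$

Together with (13), this shows that $\eta\le C(\sqrt{\mathcal E_j}+\lambda\delta)$. Proposition 2.6 now yields

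$$
\|a_N-v\|\le\delta+\frac{C(\sqrt{\mathcal E_j}+\lambda\delta)}{\mu_N}.
$$

We conclude because $\mu_N\ge\gamma\lambda\ge\gamma\lambda_{k_j}$. □

We can now prove our main estimate.

**Theorem 2.8** *Assume $(H)$ and $(K_\mu)$. For every $(\zeta,q)\in\operatorname{gph}A$ and every $N\ge1$,*

$$
\|A_{\mu_N}(y_N)-v\|^2\le C\left(\|q\|^2-\|v\|^2+\frac{d(\zeta)^2}{\Theta_N}\right).
$$

*In particular, if $\Theta_k\to+\infty$, then $A_{\mu_k}(y_k)\to v$ strongly.*

*Proof* Truncate at $N$. Write $d=d(\zeta)$, $\delta^2=\|q\|^2-\|v\|^2$ and $M=\sum_{k\le N}s_k\mu_k^2$. Apply Proposition 2.6 with $(n,m)=(0,1)$, for which $\eta\le2d$. We obtain $a=b+f$, with $\|b_k-v\|\le\delta$ and

$$
\|\mu f\|_s+\sup_k\|(Wf)_k\|\le C(d+\lambda\delta). \tag{22}
$$

In particular $\|a_N-v\|\le C(\delta+d/\lambda)$. This proves the estimate when $M\le20(R+2)\lambda^2$.

Suppose now that $M>20(R+2)\lambda^2$, so that $\Theta_N\le2M$. Set $\delta_*=\delta+d/\sqrt M$, and note that $d+\lambda\delta\le\sqrt M\delta_*$. Call $\sum_{k\in I_j}s_k\mu_k^2$ the *weight* of $I_j$. This weight is at most $(R+2)\lambda_{k_{j+1}}^2\le M/20$.

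Let $N\in I_l$, and let $j_0$ be the first index such that $I_0,\dots,I_{j_0-1}$ have total weight at least $M/2$. That total is at most $11M/20$. So $I_{j_0},\dots,I_{l-4}$ have total weight at least $M/4$, and

$$
\sum_{j=j_0}^{l-3}\lambda_{k_j}^2\ge\frac M{4(R+2)}. \tag{23}
$$

Let $k\ge k_{j_0}$. Then $\tau_k\ge M/(2\lambda)\ge36\lambda$, whence $T_k\ge\tau_k-18\lambda\ge M/(4\lambda)\ge\sqrt M$. By (5),

$$
z_k+T_kv-\zeta=u_1-\zeta-\pi_{1,k}p_1-(Wf)_k-\big(W(b-v)\big)_k.
$$

The last term has norm at most $\delta T_k$, because $W$ has nonnegative coefficients. So (22) gives $\|z_k+T_kv-\zeta\|\le CT_k\delta_*$. Since $\langle a_k-q,z_k-\zeta\rangle\ge0$, we deduce

$$
\langle a_k-q,v\rangle\le C\delta_*\|a_k-q\|\le C\delta_*(\|f_k\|+2\delta).
$$

Using also $2\langle q-v,v\rangle\le\delta^2$, we arrive at

$$
\|a_k\|^2-\|v\|^2=\|a_k-v\|^2+2\langle a_k-q,v\rangle+2\langle q-v,v\rangle\le C(\|f_k\|^2+\delta_*^2).
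$$

By (22), it follows that $\sum_{k_{j_0}\le k\le N}s_k\xi_k\le CM\delta_*^2$.

Similarly, $\|a_k-v\|\le\|f_k\|+\delta$ gives $\sum_{k\le N}s_k\|g_k\|^2\le CM\delta_*^2$. By (14), the same bound holds for $\sum_{j\le l}\|\hat p_{k_j}\|^2$. Therefore

$$
\sum_{j=j_0}^{l-3}\mathcal E_j\le CM\delta_*^2.
$$

Sum the inequality of Lemma 2.7 over $j_0\le j\le l-3$ and use (23). This gives $\|a_N-v\|^2\le C\delta_*^2$, as required.

The last assertion follows because $\|q\|^2-\|v\|^2$ can be made arbitrarily small. □

**Remark 2.9** If $v\in\operatorname{ran}A$, the theorem gives $\|A_{\mu_k}(y_k)-v\|=\mathcal O(\Theta_k^{-1/2})$. If $v=0$ and $x_0=x_1$, the choice $\zeta=J_{\sqrt{\Theta_k}A}(x_1)$ gives

$$
\|A_{\mu_k}(y_k)\|\le C\,\big\|A_{\sqrt{\Theta_k}}(x_1)\big\|,
$$

whether or not $A$ has a zero. Up to a constant, $k$ iterations then do at least as well as one proximal step of length $\sqrt{\Theta_k}$.

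### 2.6 Case where $A$ has a zero

**Theorem 2.10** *Assume $(H)$, $(K_5)$ and $\operatorname{zer}A\ne\emptyset$.*

(i) *If $\liminf\mu_k>0$, then $(x_k)$ converges weakly to a zero of $A$.*

(ii) *If $(K_\mu)$ holds, then in addition*

$$
\|A_{\mu_k}(y_k)\|+\|A_{\mu_k}(x_k)\|+\frac{t_{k+1}}{\mu_k}\|x_{k+1}-x_k\|=o\big(\Theta_k^{-1/2}\big).
$$

*Proof* (i) Here $v=0$ and $\hat p_k=p_k$. Use the blocks of Sect. 2.3, with any $R\geq4$. By (12), (13) and (14), the series $\sum s_k\|g_k\|^2$ and $\sum s_k\|p_k\|^2$ converge, $G_j\to0$ and $p_k\to0$.

Let $\zeta\in\operatorname{zer}A$. We have $u_k=z_k+g_k+\beta_kp_k$, $\langle g_k,z_k-\zeta\rangle\ge0$ and $s_k\le2$. Hence

$$
\|u_{k+1}-\zeta\|^2\le\|u_k-\zeta\|^2+2s_k\|g_k\|\|p_k\|.
$$

The last term is summable. So $\|u_k-\zeta\|$ converges, and so does $\|x_k-\zeta\|$.

Put $\nu_k=\inf_{i\ge k}\mu_i\ge\nu_1>0$. For $k\in I_j$, choose $i=i(k)\in I_{j+1}$ minimizing $\|g_i\|$. Then $\|g_i\|\le G_{j+1}/R$ and $\|y_i-x_k\|\le\|p_i\|+\|p_k\|+G_j+G_{j+1}$. Since $\nu_kA_{\nu_k}$ is nonexpansive, (25) in the appendix gives

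$$
\|\nu_1A_{\nu_1}(x_k)\|\le\|\nu_kA_{\nu_k}(x_k)\|\le\|x_k-y_i\|+\|g_i\|\longrightarrow0. \tag{24}
$$

Thus every weak sequential cluster point of $(x_k)$ is a zero of $A$. Opial's lemma concludes the proof of (i).

(ii) We now have $\gamma\mu_k\le\nu_k\le\mu_k$. So (24) and (25) give

$$
\|g_k\|\le\|p_k\|+\gamma^{-1}\|\nu_kA_{\nu_k}(x_k)\|\longrightarrow0,
$$

and in particular $a_k\to0$. Since $\xi_k=\|g_k\|^2$, we also have $\sum_j\mathcal E_j<+\infty$.

Fix $j_0$, and let $N\in I_l$ with $l\ge j_0+4$. Bounding the weight of each block as in the proof of Theorem 2.8, we get

$$
\Theta_N\le\Theta_{k_{j_0}}+(R+2)\sum_{j=j_0}^{l-3}\lambda_{k_j}^2+C\mu_N^2.
$$

Multiply by $\|a_N\|^2$ and apply Lemma 2.7:

$$
\Theta_N\|a_N\|^2\le\Theta_{k_{j_0}}\|a_N\|^2+C\sum_{j\ge j_0}\mathcal E_j+C\|g_N\|^2.
$$

Letting $N\to+\infty$ and then $j_0\to+\infty$, we obtain $\Theta_N\|a_N\|^2\to0$.

Set $\varphi_k=\sqrt{\Theta_k}/\mu_k$, so that $\varphi_k\|g_k\|\to0$. By $(K_\mu)$, we have $\varphi_k^2\le\gamma^{-2}\varphi_i^2(1+s[i,k])$ for $i\le k$. Since $p_k=\pi_{1,k-1}p_1-\sum_{i<k}\pi_{i,k-1}s_ig_i$, Lemma 2.2 gives

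$$
\varphi_k\|p_k\|\le Ce^{-s[1,k]/10}\varphi_1\|p_1\|+C\sum_{i<k}s_ie^{-s[i,k]/10}\varphi_i\|g_i\|.
$$

The coefficients $s_ie^{-s[i,k]/10}$ have sum at most $10$, and each tends to $0$ as $k\to+\infty$ by $(K_5)$. Hence $\varphi_k\|p_k\|\to0$. It remains to note that $\mu_k\|A_{\mu_k}(x_k)\|\le\|g_k\|+\|p_k\|$ and that, by (3), $t_{k+1}\|x_{k+1}-x_k\|\le\|p_k\|+2\|g_k\|$. □

**Remark 2.11** When $A$ has a zero $\zeta$, Theorem 2.8 also gives information for steps that do not satisfy $(K_\mu)$. Suppose only that $\mu_k\ge\gamma\mu_i$ for $m\le i\le k\le N$. Restart the algorithm at the index $m$, and replace the steps after $N$ by $\max_{m\le k\le N}\mu_k$. By (12), $\|x_m-\zeta\|+\|p_m\|\le Cd(\zeta)$. Therefore

$$
\|A_{\mu_N}(y_N)\|\le C\,d(\zeta)\Big(\mu_N^2+\sum_{k=m}^N\rho_kt_{k+1}\mu_k^2\Big)^{-1/2}.
$$

### 2.7 Case of a possibly empty solution set

Define the real sequence $(X_k)$ by $X_0=X_1=0$ and $X_{k+1}=X_k+\alpha_k(X_k-X_{k-1})+\rho_k\mu_k$. The next theorem is the counterpart for (RIPA) of the results of [5] and [16].

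**Theorem 2.12** *Assume $(H)$, $(K_5)$ and $(K_\mu)$.*

(i) *We have $X_k\to+\infty$ and, in the strong topology,*

$$
\frac{x_{k+1}-x_k}{X_{k+1}-X_k}\to-v,\qquad\frac{x_k}{X_k}\to-v.
$$

(ii) *If $v=0$ and $\operatorname{zer}A=\emptyset$, then $\|J_{\mu_kA}(y_k)\|\to+\infty$.*

(iii) *If $(\mu_k)$ is bounded, then either $\operatorname{zer}A\ne\emptyset$ and $(x_k)$ converges weakly to a zero, or $\operatorname{zer}A=\emptyset$ and $\|x_k\|\to+\infty$.*

*Proof* Since $\mu_k\ge\gamma\mu_1$, we have $\sum h_k=+\infty$ and $\Theta_k\to+\infty$. Thus $a_k\to v$ by Theorem 2.8.

(i) The sequence $(X_k)$ is generated by (RIPA) for the constant operator $-1$ on $\mathbb R$. So (3) and (4) give

$$
X_k=\sum_{i<k}(1-\pi_{i,k-1})h_i,\qquad t_{k+1}(X_{k+1}-X_k)=\sum_{i\le k}\pi_{i,k-1}h_i.
$$

For each $i$, $\pi_{i,k}\to0$ by (11). Hence $X_k\to+\infty$. For $k\ge n$, (3) and (7) give

$$
t_{k+1}\big(x_{k+1}-x_k+(X_{k+1}-X_k)v\big)=\pi_{n,k-1}\hat p_n-\sum_{i=n}^k\pi_{i,k-1}h_i(a_i-v).
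$$

As $\pi_{i,k-1}\ge\pi_{n,k-1}$ for $n\le i\le k$, we deduce

$$
\Big\|\frac{x_{k+1}-x_k}{X_{k+1}-X_k}+v\Big\|\le\frac{\|\hat p_n\|}{\sum_{i=n}^kh_i}+\sup_{i\ge n}\|a_i-v\|.
$$

Letting $k\to+\infty$ and then $n\to+\infty$ proves the first limit. The second follows from the Stolz–Cesàro theorem.

(ii) Since $a_k\in Az_k$ and $a_k\to0$, any weak sequential cluster point of $(z_k)$ would be a zero of $A$. So $(z_k)$ has no bounded subsequence.

(iii) In view of Theorem 2.10 and (i), only the situation of (ii) remains. There $g_k\to0$, because $(\mu_k)$ is bounded. The inequality $\|p_k\|\le\pi_{n,k-1}\|p_n\|+18\sup_{i\ge n}\|g_i\|$ then gives $p_k\to0$. Thus $z_k-x_k=(1-\beta_k)p_k-g_k\to0$, and (ii) applies. □

## 3 Application to standard choices of $\alpha_k$, $\rho_k$ and $\mu_k$

We write $\asymp$ for equality up to positive constant factors, for large $k$. Under $(K_3)$, Lemma 2.2 gives $0<\inf_i\rho_i\le s_k\le2$, so $\Theta_k\asymp\sum_{i\le k}\mu_i^2$. The Brézis–Lions rate therefore extends to the coefficients of [3, Theorem 2.6].

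**Corollary 3.1** *Assume $(H)$, $(K_3)$ and $(K_\mu)$. Then $A_{\mu_k}(y_k)\to v$ strongly. If $\operatorname{zer}A\ne\emptyset$, then*

$$
\|A_{\mu_k}(y_k)\|+\|A_{\mu_k}(x_k)\|=o\Big(\big(\textstyle\sum_{i\le k}\mu_i^2\big)^{-1/2}\Big).
$$

By the proofs of [3, Corollaries 2.11 and 2.12], this applies when $\rho_k\equiv1$ and $\sup\alpha_k<1/3$. It also applies when $\alpha_k\equiv\alpha<1$ and $\rho_k\equiv\rho<2(1-\alpha)^2/(2\alpha^2-\alpha+1)$.

Consider next $\alpha_k=1-\alpha/k^q$ and $\rho_k=\rho/k^r$ for large $k$, with $\alpha,\rho>0$, in one of two cases:

- $0<q<1$ and $2q\le r\le q+1$, with $\rho<\alpha^2$ if $r=2q$;
- $q=1$, $r=2$, $\alpha>2$ and $\rho<\alpha(\alpha-2)$.

It is shown in [3, Sect. 3] that $(K_0)$ holds, that $(K_1)$ holds for large $k$, and that $t_{k+1}\asymp k^q$. Hence $s_k\asymp k^{q-r}$, and $(K_5)$ holds. Any sequence $\mu_k\asymp k^p$ with $p\ge0$ satisfies $(K_\mu)$, however it oscillates. For such steps the residual tends to $v$, and we obtain the following rates.

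| Coefficients | $\Theta_k\asymp$ | Residual when $\operatorname{zer}A\ne\emptyset$ |
|---|---|---|
| $(H)$ and $(K_3)$ | $k^{2p+1}$ | $o(k^{-p-1/2})$ |
| $r<q+1$ | $k^{2p+1+q-r}$ | $o(k^{-p-(1+q-r)/2})$ |
| $r=q+1$, $p>0$ | $k^{2p}$ | $o(k^{-p})$ |
| $r=q+1$, $p=0$ | $\ln k$ | $o((\ln k)^{-1/2})$ |

For steps satisfying $(K_4)$, the rate in the third row is already contained in [3, Theorem 2.14]. The algorithm of [4] belongs to that row, with $q=1$ and $p=2$.

## 4 Optimality results

### 4.1 Lower bounds

Plane rotations, the usual test case for proximal methods, show that $\Theta_k$ is the correct scale.

**Theorem 4.1** *Let the parameters satisfy $(H)$. There is $c>0$, depending only on $\varepsilon$ and $\bar\rho$, with the following properties.*

(i) *Identify $\mathbb R^2$ with $\mathbb C$, and take $Az=\mathrm i\omega z$ and $x_0=x_1=1$. If $0<\omega\le c\,\Theta_N^{-1/2}$, then $\|A_{\mu_N}(y_N)\|\ge\omega/2$.*

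(ii) *For every positive sequence $\epsilon_k\to0$, there are a bounded skew-adjoint operator on $\ell^2$ and initial data such that $\limsup_k\sqrt{\Theta_k}\,\|A_{\mu_k}(y_k)\|/\epsilon_k=+\infty$.*

(iii) *Under $(K_\mu)$, the residual tends to $v$ for all Hilbert spaces, maximally monotone operators and initial data if and only if $\Theta_k\to+\infty$.*

*Proof* (i) By (12) with $\zeta=0$, we have $\|z_k\|\le C$. Hence $\|g_k\|\le C\omega\mu_k$ and

$$
\|g_N\|^2+\sum_{k\le N}s_k\|g_k\|^2\le C\omega^2\Theta_N.
$$

Since $\langle a_k,z_k\rangle=0$, relations (5) and (9) give $\|u_N\|^2=1-Q_{N-1}(g)$. By (11),

$$
Q_{N-1}(g)\le38\sum_{k<N}s_k\|g_k\|^2,\qquad\|z_N-u_N\|\le\|g_N\|+\sum_{i<N}\pi_{i,N}s_i\|g_i\|\le C\omega\sqrt{\Theta_N}.
$$

For $c$ small enough we obtain $\|z_N\|\ge1/2$. Finally, $\|a_N\|=\omega\|z_N\|$.

(ii) Choose an increasing sequence $(N_n)$ with $\epsilon_{N_n}\le4^{-n}$. Take the direct sum of the operators in (i), with $\omega_n=c\,\Theta_{N_n}^{-1/2}$, and let the $n$-th component of $x_0=x_1$ be $2^{-n}$. This operator is bounded because $\Theta_k\ge s_1\mu_1^2$. Looking at the $n$-th component, we get $\sqrt{\Theta_{N_n}}\|a_{N_n}\|/\epsilon_{N_n}\ge c\,2^{n-1}$.

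(iii) Sufficiency is part of Theorem 2.8. Under $(K_\mu)$ we have $\Theta_k\ge\gamma^2\Theta_i$ for $i\le k$. So if $\Theta_k$ does not tend to $+\infty$, it is bounded. Then (i) applies for all $N$ with one fixed $\omega>0$, whereas $v=0$. □

Part (i) does not require $(K_\mu)$. For instance, assume $(H)$, $(K_3)$, $\operatorname{zer}A\neq\emptyset$ and $\mu_k\asymp k^{-p}$ with $0<p<1/2$. Remark 2.11, with $m=\lceil N/2\rceil$, gives the rate $\mathcal O(N^{p-1/2})$, and (i) shows that this order is optimal.

### 4.2 The role of $(K_\mu)$

In Theorem 2.8, condition $(K_\mu)$ cannot be replaced by $\liminf\mu_k>0$.

**Proposition 4.2** *Let $\alpha_k\equiv0$ and $\rho_k\equiv3/2$, so that $(K_0)$–$(K_3)$ hold. There is a maximally monotone operator on $\mathbb R^2$ such that, for any initial data, some sequence of steps $\mu_k\ge1$ makes the residuals unbounded.*

*Proof* Let $\Omega=\{(w_1,w_2):w_1\ge w_2^2\}$ and $A=N_\Omega-(0,1)$, where $N_\Omega$ is the normal cone operator. Then $J_{\mu A}(w)$ is the projection of $w+(0,\mu)$ onto $\Omega$.

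Fix $w$. For large $\mu$, this projection is a boundary point $(b^2,b)$ satisfying $\mu+w_2=b+2b(b^2-w_1)$. Hence $b\to+\infty$ as $\mu\to+\infty$. The next iterate is $w^+=\frac32(b^2,b)-\frac12w$. Since $\Omega$ lies in the half-plane $\{(w_1',w_2'):3bw_2'-w_1'\le9b^2/4\}$,

$$
\operatorname{dist}(w^+,\Omega)\ge\frac{3b^2}{4\sqrt{1+9b^2}}-\frac{\|w\|}2\longrightarrow+\infty.
$$

We now choose the steps inductively. For odd $k$, take $\mu_k\ge1$ so large that $\operatorname{dist}(x_{k+1},\Omega)\ge k$, and take $\mu_{k+1}=1$. As $J_A(x_{k+1})\in\Omega$, we get $\|A_{\mu_{k+1}}(y_{k+1})\|\ge k$. □

## 5 Conclusion and open questions

Under $(H)$ and $(K_\mu)$, the single quantity $\Theta_k$ governs the last residual of (RIPA), whether or not the inclusion has a solution, and the resulting order cannot be improved. In particular, when $0<\inf\mu_k\le\sup\mu_k<+\infty$ we have $\Theta_k=\mathcal O(k)$. For such steps, no choice of coefficients satisfying $(H)$ improves the worst-case order $k^{-1/2}$ of the classical proximal algorithm.

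We have not optimized the constants. We also leave two questions open. The first is whether, for arbitrary steps, an estimate like (2) holds for $A_{\lambda_k}(y_k)$, where $\lambda_k=\max_{i\le k}\mu_i$. The second is whether Theorem 2.12(iii) remains true for unbounded steps.

## Appendix. Facts on maximally monotone operators

The following properties can be found in [8]. For $\mu>0$, the resolvent $J_{\mu A}$ is defined everywhere (Minty's theorem), the map $\mu A_\mu$ is nonexpansive, and $A_\mu(x)\in A(J_{\mu A}x)$. The graph of $A$ is sequentially closed for the weak–strong topology. The closure of the domain of a maximally monotone operator is convex. Applied to $A^{-1}$, this gives the convexity of $\overline{\operatorname{ran}A}$.

For $0<\nu\le\mu$ and $x\in\mathcal H$, one has the classical inequalities

$$
\|A_\mu(x)\|\le\|A_\nu(x)\|,\qquad\nu\|A_\nu(x)\|\le\mu\|A_\mu(x)\|. \tag{25}
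$$

Indeed, with $a=A_\nu(x)$ and $b=A_\mu(x)$, monotonicity gives $\langle a-b,\mu b-\nu a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a\|-\|b\|)(\nu\|a\|-\mu\|b\|)\le0$, which implies (25).

We use Opial's lemma [14] in the following form. Let $S\subset\mathcal H$ be nonempty. Suppose that $\|x_k-\zeta\|$ converges for every $\zeta\in S$, and that all weak sequential cluster points of $(x_k)$ lie in $S$. Then $(x_k)$ converges weakly to a point of $S$.
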